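# Adaptive sieving is an accelerated method: exact worst-case rates for high-dimensional sparse precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-penalized D-trace estimator of a precision matrix has about $p^2/2$ variables. The MARS algorithm of Li, Jiang and Sun computes it by adaptive sieving, with an augmented Lagrangian method (ALM) for the reduced problems. Their theory gives finite termination of the sieving loop and a rate within each reduced problem. In this paper, we determine the worst-case rate of the loop itself, for arbitrary and possibly singular sample covariance matrices. The objective gap after $k$ rounds is $O(1/k^2)$, and we find the best constant. The gap also decreases linearly, with the exact worst-case factor $\rho$ given by $(1-\rho)^2(1+\rho)=1/\kappa$, where $\kappa$ is a restricted condition number. In the standard sparse Gaussian model, this replaces the available bound of $O(p^2)$ rounds by $O(\log(p/\epsilon))$. Under a sparse eigenvalue condition, we also give a variant that keeps all reduced problems small, takes one ALM iteration per round, and converges on the original problem at an explicit accelerated rate.

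## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. When the dimension $p$ far exceeds the sample size $n$, a convenient estimator is the penalized D-trace estimator (Zhang and Zou, 2014), which solves

$$
\min_{\Omega\in\mathbb S^p}\Big\{F(\Omega):=\tfrac12\|\Omega A\|^2-\operatorname{tr}\Omega+\lambda\theta(\Omega)\Big\},\qquad \theta(\Omega):=\sum_{i\ne j}|\Omega_{ij}|. \tag{1}
$$

Here $A\in\mathbb R^{p\times n}$, $\widehat\Sigma=AA^T$ is the sample covariance matrix, and $\lambda>0$.

MARS (Li et al., 2021) solves (1) by the adaptive sieving strategy of Lin et al. (2020). Each round minimizes $F$ over an index set and then adds the entries that violate the Karush–Kuhn–Tucker (KKT) conditions. Theorem 6 of Li et al. (2021) shows that the loop reaches any KKT tolerance, because every unsuccessful round adds an index. This argument allows $p(p-1)/2$ rounds. Their Theorem 12 gives a linear and asymptotically superlinear rate for the ALM on one fixed reduced problem, in terms of an unspecified error bound modulus. Neither result gives a rate across rounds, although each round inspects all $p^2$ entries.

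The later general theory of sieving (Yuan et al., 2025) also proves finite termination only. With exact solves, each round finds a new index of an optimal support, so the size of that support bounds the number of rounds (Clarkson, 1995; Cheng and Wong, 2022). For (1), this size is typically of order $p$ or more. Guarantees for other working set rules are given by Johnson and Guestrin (2015) and Cheng and Wong (2025).

The closest rate result known to us concerns $\ell_1$-regularized PageRank. Cui et al. (2026) bound the number of active set expansions by the square root of the condition number times a logarithm; see also Zhou (2026). In that problem the Hessian is a positive definite M-matrix, and the active set stays inside the optimal support. In (1) the Hessian may be singular and has no sign pattern, and sieving can add false indices.

Our contributions are the following.

1. We prove accelerated sublinear and linear rates for sieving, assuming only that (1) has a solution. The rates allow inexact solves and bound the number of rounds needed to pass the stopping test of MARS (Theorem 5). In the sparse Gaussian model, the linear rate does not depend on the dimension (Proposition 7).
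2. We show on instances of (1) that the constant in the sublinear rate and the factor in the linear rate are exact (Theorem 13).
3. We give a variant of MARS that halves the distance to a solution of (1) every $O(\sqrt{\bar\kappa})$ ALM iterations, using $O(d\bar\kappa)$ entries per column (Theorem 10). Here $d$ is the degree of the solution and $\bar\kappa$ is a sparse condition number of $\widehat\Sigma$.

The basic observation is that the KKT violations of different exact rounds have disjoint supports, so they are orthogonal. That orthogonal gradients yield acceleration in smooth optimization goes back to Nemirovski and Yudin (1983). Our sublinear estimate uses the weights of Kim and Fessler (2016) and parallels the analysis of subspace search by Drori and Taylor (2020). Our hard instances adapt the worst-case function of Drori (2017).

Section 2 collects preliminary inequalities. Section 3 analyzes sieving, and Section 4 combines it with the ALM. Section 5 discusses sharpness, and Section 6 concludes.

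**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The largest eigenvalue of $\widehat\Sigma$ is $M$. An *index set* $I$ is a symmetric subset of $\{1,\dots,p\}^2$ containing the diagonal, and $\bar I$ is its complement. For symmetric $J$, the matrix $U_J$ agrees with $U$ on $J$ and vanishes elsewhere, and $\mathbb S^p(J)$ is the space of symmetric matrices supported on $J$. The *degree* of a set or matrix is the largest number of its off-diagonal positions, or nonzero off-diagonal entries, in one column.

## 2 Preliminaries

Throughout, the solution set $\mathcal O$ of (1) is nonempty, and $F^*$ is the optimal value. Put $\mathcal A(Y)=\frac12(YA^T+AY^T)$, so that $\langle U,\mathcal A(Y)\rangle=\langle UA,Y\rangle$ for $U\in\mathbb S^p$. The smooth part of $F$ has gradient $h(\Omega)=\mathcal A(\Omega A)-I_p$.

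The map $\mathcal T=\operatorname{Prox}_{\lambda\theta}$ soft-thresholds the off-diagonal entries. It is odd and entrywise nonexpansive. The KKT residual is
$$R(\Omega)=\Omega-\mathcal T(\Omega-h(\Omega)).$$

For an index set $I$, define
$$
v(I)=\min_{\Omega\in\mathbb S^p(I)}F(\Omega),\qquad \delta(I)=v(I)-F^*,\qquad r(I)=\min_{\Omega^*\in\mathcal O}\|\Omega^*_{\bar I}\|.
$$
The first minimum is attained because $F$ is quadratic and bounded below on each orthant. The second is attained because $\mathcal O$ is polyhedral. For $\Delta\in\mathbb S^p(I)$, a *$\Delta$-solution on $I$* is a minimizer of $F-\langle\Delta,\cdot\rangle$ over $\mathbb S^p(I)$.

**Lemma 1.** *Let $X$ be a $\Delta$-solution on $I$, and let $G=\mathcal T(h(X))_{\bar I}$. For all $\Omega\in\mathbb S^p$,*
$$
F(\Omega)\ge F(X)+\langle\Delta,\Omega-X\rangle+\langle G,\Omega\rangle+\tfrac12\|(\Omega-X)A\|^2. \tag{2}
$$
*Moreover, every $\Omega^*\in\mathcal O$ satisfies*
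$$
F(\Omega^*_I)-F^*=\tfrac12\|\Omega^*_{\bar I}A\|^2. \tag{3}
$$

*Proof.* We have $\Delta+G-h(X)\in\lambda\partial\theta(X)$. On $I$ this is the optimality condition. On $\bar I$, the matrix $X$ vanishes and the entries of $G-h(X)$ lie in $[-\lambda,\lambda]$. Add the subgradient inequality to the exact expansion of the quadratic part, and use $\langle G,X\rangle=0$, to get (2).

For (3), optimality gives $\langle h(\Omega^*),\Omega^*_{\bar I}\rangle=-\lambda\|\Omega^*_{\bar I}\|_1$. The first-order term in the expansion at $\Omega^*$ therefore cancels the change in the penalty. ∎

When $\Delta=0$, the matrix $\mathcal T(h(X))$ vanishes on $I$. By (2), it is the same for all minimizers $X$ on $I$, and we denote it by $G(I)$.

**Definition 2.** Fix an index set $I^0$ with $r(I^0)>0$. Let $S$ be the set of positions outside $I^0$ at which some solution is nonzero, and put
$$
L=\max_{0\neq U\in\mathbb S^p(S)}\frac{\|UA\|^2}{\|U\|^2},\qquad
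\mu=\min_{I\supseteq I^0,\ r(I)>0}\frac{2\delta(I)}{r(I)^2},\qquad \kappa=\frac L\mu .
$$

Since $\delta(I)=0$ implies $r(I)=0$, we always have $\mu>0$. By (3),
$$
\mu\, r(I)^2\le2\delta(I)\le L\,r(I)^2\qquad(I\supseteq I^0), \tag{4}
$$
so $1\le\kappa<\infty$. If $\widehat\Sigma$ is nonsingular, $\kappa$ is at most its condition number. By duality,
$$
\|\mathcal A(Y)_S\|\le\sqrt L\,\|Y\|,\qquad \|\mathcal A(Y)\|\le\sqrt M\,\|Y\|. \tag{5}
$$

**Lemma 3.** *Let $I,I'$ be index sets, and let $X'$ minimize $F$ over $\mathbb S^p(I')$. Then*
$$
\delta(I')-\delta(I)-\langle G(I),X'\rangle\ge\max\Big\{\frac{\|(G(I)-G(I'))_S\|^2}{2L},\ \frac{\|G(I)-G(I')\|^2}{2M}\Big\}.
$$

*Proof.* Let $X$ be a minimizer on $I$. By (2), the left side is at least $\frac12\|(X-X')A\|^2$. Entrywise, $|G(I)-G(I')|\le|\mathcal A((X-X')A)|$. Now apply (5). ∎

## 3 The rate of the adaptive sieving strategy

We state the sieving loop for one value of $\lambda$. Since $I^0$ is arbitrary, the results apply at every point of a solution path, with $I^0$ the set of the first reduced problem solved for that value.

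> **Algorithm 1** (Adaptive sieving).
>
> **Input:** an index set $I^0$ and tolerances $\epsilon\ge0$, $0\le\xi\le\epsilon/\sqrt2$.
>
> For $k=0,1,\dots$:
> 1. Find a $\Delta^k$-solution $\Omega^k$ on $I^k$ with $\|\Delta^k\|\le\epsilon/\sqrt2$ and $F(\Omega^k)-v(I^k)\le\xi^2/(2M)$.
> 2. If $\|R(\Omega^k)\|\le\epsilon$, return $\Omega^k$.
> 3. Set $I^{k+1}=I^k\cup\big\{(i,j)\in\bar I^k:\ |h(\Omega^k)_{ij}|>\lambda+\xi/\sqrt{|\bar I^k|}\big\}$.

For $\epsilon=0$, this is exactly the loop of MARS. For $\epsilon>0$, MARS uses $\xi=\epsilon/\sqrt2$ in Step 3 and has no condition on the objective value in Step 1. Remark 6 shows that some tightening is necessary.

Write $\delta_k=\delta(I^k)$, $r_k=r(I^k)$ and $G^k=G(I^k)$. The computed point satisfies $F(\Omega^k)-F^*\le\delta_k+\xi^2/(2M)$. By (2), (5) and Step 1,
$$
\|\mathcal T(h(\Omega^k))-G^k\|\le\xi. \tag{6}
$$
On $I^k$ we have $\Omega^k=\mathcal T(\Omega^k-h(\Omega^k)+\Delta^k)$, and on $\bar I^k$ we have $R(\Omega^k)=\mathcal T(h(\Omega^k))$. Hence
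$$
\|R(\Omega^k)\|^2\le\epsilon^2/2+(\|G^k\|+\xi)^2. \tag{7}
$$
If $r_0=0$, then $G^0=0$ and the algorithm stops at once. We assume $r_0>0$ and put
$$
\gamma_k=\frac{\|G^k_S\|}{\sqrt L},\qquad P_k=\delta_k+\frac{\gamma_k^2}2,\qquad a_k=\sqrt{L(r_k^2-r_{k+1}^2)},\qquad e=2\xi r_0 .
$$
The next proposition describes one round.

**Proposition 4.** *Whenever the index sets involved are defined,*
$$
\gamma_k^2\le P_k\le\sqrt L\,\gamma_kr_k, \tag{8}
$$
$$
P_k\le\gamma_ka_k+e,\qquad P_{k+1}\le P_k-\gamma_k^2+e. \tag{9}
$$

*Proof.* Step 3 and (6) give
$$
\|G^k_{\bar I^{k+1}}\|\le2\xi. \tag{10}
$$
Let $\Omega^*$ attain $r_k$. Apply Lemma 3 to $I^k$ and the full index set, in both orders. This yields $\gamma_k^2\le2\delta_k$ and $P_k\le-\langle G^k,\Omega^*\rangle$. Since $G^k$ vanishes on $I^k$ and $\Omega^*_{\bar I^k}$ is supported on $S$, we obtain (8).

Let $J=I^{k+1}\setminus I^k$. Then $r_{k+1}^2\le r_k^2-\|\Omega^*_J\|^2$, so $\sqrt L\|\Omega^*_J\|\le a_k$. Splitting $-\langle G^k,\Omega^*\rangle$ over $J$ and $\bar I^{k+1}$, and using (10), proves the first inequality in (9).

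Finally, apply Lemma 3 with $I=I^{k+1}$ and $I'=I^k$. The inner product there vanishes, so
$$
\delta_k-\delta_{k+1}\ge\tfrac12(\gamma_k^2+\gamma_{k+1}^2)-\langle G^k_S,G^{k+1}_S\rangle/L .
$$
The matrix $G^{k+1}$ is supported on $\bar I^{k+1}$, and $\|G^{k+1}_S\|\le Lr_0$ by (8). By (10), the subtracted term is at most $e$. This proves the second inequality in (9). ∎

Define $\beta_{-1}=0$ and, for $k\ge0$,
$$
\beta_k=\tfrac12\Big(1+\sqrt{1+4\beta_{k-1}^2}\Big),\qquad \tau_k=\tfrac12\Big(1+\sqrt{1+8\beta_{k-1}^2}\Big).
$$
Thus $\beta_k^2-\beta_k=\beta_{k-1}^2$ and $\tau_k^2-\tau_k=2\beta_{k-1}^2$. Induction gives $\beta_k\ge(k+2)/2$, and hence $2\tau_k^2\ge(k+1)^2$. Let $\rho=\rho(\kappa)$ be the unique root in $[0,1)$ of
$$
(1-\rho)^2(1+\rho)=1/\kappa .
$$
It satisfies $\rho\le1-1/\sqrt{2\kappa}$.

**Theorem 5.** *Algorithm 1 has the following properties.*

*(a) At every round,*
$$\delta_k\le\frac{Lr_0^2}{2\tau_k^2}+4k\,\xi r_0\le\frac{Lr_0^2}{(k+1)^2}+4k\,\xi r_0 .$$

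*(b) At every round,*
$$\delta_k\le4\rho^k\delta_0+5\sqrt\kappa\,\xi r_0 .$$

*(c) Let $\epsilon>0$, $B=32MLr_0^2/\epsilon^2$ and $\xi\le\min\{\epsilon/6,\ \epsilon^2/(128M\sqrt\kappa\,r_0)\}$. Then the algorithm stops at an index*
$$
k\le\min\Big\{2\lceil B^{1/3}\rceil,\ \big\lceil\sqrt{2\kappa}\,\log(1+B)\big\rceil\Big\}.
$$

*Proof.* (a) For $t\in[0,1]$, (9) gives $tP_j\le\gamma_j^2+t^2a_j^2/4+e$, and therefore
$$
P_{j+1}\le(1-t)P_j+t^2a_j^2/4+2e .
$$
Take $t=1/\beta_j$, multiply by $2\beta_j^2$, and sum over $j<k$. The sum telescopes to
$$
2\beta_{k-1}^2P_k\le\tfrac L2(r_0^2-r_k^2)+4k\beta_{k-1}^2e .
$$
By (8), $\tau_kP_k\le\tau_k^2\gamma_k^2/2+Lr_k^2/2$. Adding the two inequalities gives $\tau_k^2\delta_k\le Lr_0^2/2+2k\tau_k^2e$.

(b) Put $u=1-\rho$ and $\Phi_k=2\rho P_k+\mu r_k^2$. By (9), (4) and the equation for $\rho$,
$$
\Phi_{k+1}-\Phi_k\le-2\rho\gamma_k^2-u^2(1+\rho)a_k^2+2\rho e,
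$$
$$
u\Phi_k\le2u(1+\rho)P_k-u\gamma_k^2\le2u(1+\rho)(\gamma_ka_k+e)-u\gamma_k^2 .
$$
Since $2\rho+u=1+\rho$, their sum is
$$
\Phi_{k+1}-\rho\Phi_k\le-(1+\rho)(\gamma_k-ua_k)^2+2(1+\rho-\rho^2)e\le\tfrac52e .
$$
Thus $\Phi_k\le\rho^k\Phi_0+\frac52\sqrt{2\kappa}\,e$. By (8) and (4), $\Phi_0\le6\delta_0$. By (4) again,
$$\Phi_k\ge2(\rho+1/\kappa)\delta_k=2(1-\rho^2+\rho^3)\delta_k\ge\tfrac32\delta_k.$$
These three estimates give (b).

(c) By (7), the algorithm stops whenever $\|G^k\|\le\epsilon/2$. Lemma 3 gives $\|G^k\|^2\le2M\delta_k$. If $k\ge\sqrt{2\kappa}\log(1+B)$, then (b) and $\delta_0\le Lr_0^2/2$ give $\delta_k\le\epsilon^2/(8M)$. This proves the logarithmic bound.

Next, let $j=\lceil B^{1/3}\rceil$ and suppose that the test fails at every $k<2j$. For these $k$, Lemma 3 and (10) give
$$
\delta_k-\delta_{k+1}\ge\frac{\|G^k_{I^{k+1}}\|^2}{2M}\ge\frac{\epsilon^2/4-4\xi^2}{2M}>\frac{\epsilon^2}{16M}.
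$$
Summing over $j\le k<2j$ yields $\delta_j>j\epsilon^2/(16M)$. However, (a) gives $\delta_j\le Lr_0^2/j^2+4j\xi r_0\le j\epsilon^2/(16M)$, a contradiction. ∎

**Remark 6** (Accuracy of the reduced problems). The original tolerances allow $p/2$ rounds even when $r_0=0$. Let $\widehat\Sigma$ consist of $p/2$ diagonal blocks $\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$, let $\lambda=6/5$, and let $I^0$ be the diagonal. The matrix with blocks $\operatorname{diag}(1,1/5)$ solves (1).

In round $k$, the inner solver may return this matrix with the first entry of block $k+1$ increased by $\epsilon/\sqrt2$. Then $\|\Delta^k\|=\epsilon/\sqrt2$ and $\|R(\Omega^k)\|^2=3\epsilon^2/2$. The test fails, and only the edge of that block is added.

We now bound $\kappa$ in the usual statistical model. Let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$ with independent $X_i\sim\mathcal N(0,\Sigma)$. Suppose that the spectrum of $\Sigma$ lies in $[\ell_-,\ell_+]\subset(0,\infty)$, and put $\chi=\ell_+/\ell_-$. Let the support $\Psi$ of $\Theta=\Sigma^{-1}$ have degree at most $d$, where $d\ge1$.

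With $\Gamma U=\frac12(\Sigma U+U\Sigma)$, assume that for some $\alpha\in(0,1]$ and $\kappa_\Gamma>0$,
$$
\|(\Gamma U)_{\bar\Psi}\|_\infty\le(1-\alpha)\|(\Gamma U)_\Psi\|_\infty,\qquad \|U\|_\infty\le\kappa_\Gamma\|(\Gamma U)_\Psi\|_\infty\qquad(U\in\mathbb S^p(\Psi)). \tag{11}
$$
These inequalities follow from the irrepresentability assumptions of Zhang and Zou (2014) and Li et al. (2021).

**Proposition 7.** *Let $\zeta=\sqrt{\log p/n}$ and $\lambda=C_1\sqrt\chi\,\zeta/\alpha$, where $C_1$ exceeds a sufficiently large absolute constant. Let $n\ge C_2d^2\log p$, where $C_2$ is sufficiently large in terms of $C_1,\alpha,\kappa_\Gamma,\ell_\pm$. With probability $1-O(1/p)$, problem (1) has a unique solution, this solution is supported on $\Psi$, and every $I^0$ with $r_0>0$ satisfies*
$$\kappa\le256\chi,\qquad MLr_0^2\le16\chi^2p^2 .$$
*In particular, the bound in Theorem 5(c) is at most $\lceil23\sqrt\chi\,\log(1+512\chi^2p^2/\epsilon^2)\rceil$.*

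*Proof.* Bernstein's inequality for products of Gaussian variables and a union bound give an absolute constant $c$ such that, with probability $1-O(1/p)$,
$$
\|\widehat\Sigma-\Sigma\|_\infty\le c\ell_+\zeta,\qquad\|\widehat\Sigma\Theta-I_p\|_\infty\le c\sqrt\chi\,\zeta. \tag{12}
$$
Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c'\exp(-c''n)$ for absolute constants $c',c''>0$,
$$\|\widehat\Sigma^{1/2}z\|\ge\tfrac14\|\Sigma^{1/2}z\|-9\big(\max_i\Sigma_{ii}\big)^{1/2}\zeta\|z\|_1\qquad(z\in\mathbb R^p).$$
Consequently,
$$
z^T\widehat\Sigma z\ge\frac{\ell_-}{32}\|z\|^2-81\ell_+\zeta^2\|z\|_1^2. \tag{13}
$$
We work on these events. For large $C_2$, (12) shows that all principal submatrices of $\widehat\Sigma$ of order at most $d+1$ have spectrum in $[\ell_-/2,2\ell_+]$.

We first locate the solution by the standard primal-dual witness argument, as in Zhang and Zou (2014). Let $\Omega^*$ be the minimizer of $F$ on $\mathbb S^p(\Psi)$, where $F$ is strongly convex. Put $E=\Omega^*-\Theta$ and $w=\|h(\Omega^*)-\Gamma E\|_\infty$. Then $\|(\Gamma E)_\Psi\|_\infty\le\lambda+w$, so $\|E\|_\infty\le\kappa_\Gamma(\lambda+w)$. For large $C_1$ and $C_2$, (12) gives
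$$
w\le c(d+1)\ell_+\zeta\|E\|_\infty+c\sqrt\chi\,\zeta\le\frac\alpha{16}(\lambda+w)+\frac{\alpha\lambda}8 .
$$
Hence $w\le\alpha\lambda/5$. By (11),
$$\|h(\Omega^*)_{\bar\Psi}\|_\infty\le(1-\alpha)\lambda+2w\le(1-\alpha/2)\lambda.$$
It follows that
$$
F(\Omega^*+U)-F(\Omega^*)\ge\tfrac12\|UA\|^2+\tfrac{\alpha\lambda}2\|U_{\bar\Psi}\|_1\qquad(U\in\mathbb S^p). \tag{14}
$$
Thus $\Omega^*$ is the unique solution, and $L\le2\ell_+$. Each column of $\Omega^*$ has norm at most $1/\ell_-+2\sqrt{d+1}\,\kappa_\Gamma\lambda\le2/\ell_-$. Together with $M\le\operatorname{tr}\widehat\Sigma\le2p\ell_+$, this gives the bound on $MLr_0^2$.

It remains to bound $\mu$. Suppose that $\Omega^*+U\in\mathbb S^p(I)$. Fix a column $z$ of $U$. Let $t$ be the $\ell_1$ norm of its entries outside $\Psi$, and let $m$ be the norm of the same column of $\Omega^*_{\bar I}$. Then $m\le\min\{\|z\|,2/\ell_-\}$ and $\|z\|_1^2\le2(d+1)\|z\|^2+2t^2$. For large $C_2$, (13) gives
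$$
z^T\widehat\Sigma z\ge\ell_-m^2/64-162\,\ell_+\zeta^2t^2 .
$$
If $t\le m/(144\sqrt\chi\,\zeta)$, then $\frac12z^T\widehat\Sigma z\ge\ell_-m^2/256$. Otherwise $\alpha\lambda t/2\ge C_1m/288\ge\ell_-m^2/256$, provided that $C_1\ge9/4$. Summing over the columns in (14) gives $\delta(I)\ge\ell_-r(I)^2/256$. Therefore $\mu\ge\ell_-/128$. ∎

In this model $M\ge\operatorname{tr}\widehat\Sigma/n\ge p\ell_-/(2n)$. The standard rates of proximal gradient methods deteriorate with $M$, whereas $M$ enters the above bound on the rounds only through a logarithm.

## 4 A degree-capped augmented Lagrangian method

Algorithm 1 may add many false indices, and Theorem 5 does not count ALM iterations. We now control both. Adding several large violations and then pruning is familiar from CoSaMP (Needell and Tropp, 2009). For the Lasso, Lin and Xiao (2015) obtain a square-root dependence on a restricted condition number by momentum and continuation.

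Restricted eigenvalues defined by the total number of nonzeros are poorly suited to (1). If $p>n$, some $z\ne0$ with at most $n+1$ nonzeros satisfies $A^Tz=0$. Then $zz^T$ is a flat direction of the quadratic part with at most $(n+1)^2$ nonzeros. We therefore control degrees instead.

Fix integers $d\ge1$ and $T\ge16$, and put $D=2dT^2+2d+1$. In this section we assume that (1) has a solution $\Omega^*$ of degree at most $d$, and that
$$
\nu\|z\|^2\le z^T\widehat\Sigma z\le\Lambda\|z\|^2\quad\text{whenever $z$ has at most $D$ nonzeros}, \tag{15}
$$
where $\nu>0$. Put $\bar\kappa=\Lambda/\nu$. Summing over columns gives $\nu\|U\|^2\le\|UA\|^2\le\Lambda\|U\|^2$ for every $U\in\mathbb S^p$ of degree less than $D$.

### 4.1 An inexact ALM step and a selection rule

Let $I$ be an index set of degree less than $D$, let $Z\in\mathbb S^p(I)$, and let $\sigma>0$. In matrix coordinates, one iteration of the dual ALM (Rockafellar, 1976; Li et al., 2021) with multiplier $Z$ minimizes
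$$
\psi(Y)=\tfrac12\|Y\|^2+\tfrac1{2\sigma}\|\Omega(Y)\|^2,\qquad \Omega(Y)=\big[\operatorname{Prox}_{\sigma\lambda\theta}\big(Z-\sigma(\mathcal A(Y)-I_p)\big)\big]_I .
$$
The gradient is $\nabla\psi(Y)=Y-\Omega(Y)A$. We write $\mathrm{ALM}(I,Z)=\Omega(Y)$ for any $Y$ satisfying the computable test
$$
\sigma\sqrt\Lambda\,\|\nabla\psi(Y)\|\le\|\Omega(Y)-Z\|. \tag{16}
$$
Any convergent method started at $Y=ZA$, such as the semismooth Newton method of MARS, passes this test in finitely many steps. Indeed, let $\bar Y$ minimize $\psi$. If $\Omega(\bar Y)\ne Z$, the test holds near $\bar Y$. Otherwise $\bar Y=ZA$, and it holds at the start.

**Lemma 8.** *The matrix $\Omega^+=\mathrm{ALM}(I,Z)$ is a $\Delta$-solution on $I$ with $\|\Delta\|\le2\|\Omega^+-Z\|/\sigma$.*

*Proof.* On $I$, the matrix $(Z-\Omega^+)/\sigma-\mathcal A(Y)+I_p$ agrees with a subgradient of $\lambda\theta$ at $\Omega^+$. Adding $h(\Omega^+)$ shows that we may take $\Delta=(Z-\Omega^+)/\sigma-\mathcal A(\nabla\psi(Y))_I$. By (15), the last term has norm at most $\sqrt\Lambda\|\nabla\psi(Y)\|$. Now use (16). ∎

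For $U\in\mathbb S^p$, define a symmetric set $\mathcal G_m(U)$ by the greedy matching rule. Scan the edges $\{i,j\}$ with $i\ne j$ and $U_{ij}\ne0$ in nonincreasing order of $|U_{ij}|$. Accept an edge if both endpoints have fewer than $m$ accepted edges. Let $\Pi(U)$ be the restriction of $U$ to the diagonal and $\mathcal G_d(U)$. Let $E^*$ be the off-diagonal support of $\Omega^*$.

**Lemma 9.** *For $U\in\mathbb S^p$ and $J=\mathcal G_m(U)$,*
$$
\|U_{E^*\setminus J}\|^2\le\frac{2d}m\|U_J\|^2,\qquad \|\Pi(U)-\Omega^*\|\le2\|U-\Omega^*\| .
$$

*Proof.* Assign each rejected edge of $E^*$ to an endpoint that already had $m$ accepted edges when it was scanned. Those $m$ entries are all at least as large in absolute value. Each vertex receives at most $d$ edges, and each accepted edge has two endpoints. This proves the first inequality.

Now take $m=d$ and put $V=U-\Omega^*$. If a saturated vertex has $j$ accepted edges outside $E^*$, it has $d-j$ inside $E^*$, so it receives at most $j$ rejected edges. Hence
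$$\|U_{E^*\setminus J}\|^2\le2\|U_{J\setminus E^*}\|^2=2\|V_{J\setminus E^*}\|^2,$$
and so
$$\|\Omega^*_{E^*\setminus J}\|\le\|V_{E^*\setminus J}\|+\sqrt2\,\|V_{J\setminus E^*}\|\le\sqrt3\,\|V\| .$$
Finally, $\|\Pi(U)-\Omega^*\|^2\le\|V\|^2+\|\Omega^*_{E^*\setminus J}\|^2\le4\|V\|^2$. ∎

### 4.2 Global linear convergence on the original problem

> **Algorithm 2** (Degree-capped MARS).
>
> **Input:** $Z^0\in\mathbb S^p$ of degree at most $d$, and $\sigma\ge T^2/\nu$.
>
> For $j=0,1,\dots$:
> 1. Let $I^0$ consist of the diagonal and the support of $Z^j$. Set $\Omega^0=\mathrm{ALM}(I^0,Z^j)$.
> 2. For $k=0,\dots,T-1$, set
> $$V^k=\mathcal T(h(\Omega^k))_{\bar I^k},\quad J^k=\mathcal G_{2dT}(V^k),\quad I^{k+1}=I^k\cup J^k,\quad \Omega^{k+1}=\mathrm{ALM}(I^{k+1},\Omega^k).$$
> 3. Set $Z^{j+1}=\Pi(\Omega^T)$.

**Theorem 10.** *All index sets in Algorithm 2 have degree at most $d+2dT^2$, and*
$$
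\|Z^{j+1}-\Omega^*\|\le\frac{9\sqrt{\bar\kappa}}T\,\|Z^j-\Omega^*\|\qquad(j\ge0).
$$
*In particular, if $T=\lceil18\sqrt{\bar\kappa}\rceil$, then $D\le725\,d\bar\kappa$, and the error is at least halved by every $T$ KKT checks and $T+1$ ALM iterations.*

*Proof.* The degree bound follows from the construction. All iterates, their differences within a cycle, and their differences from $\Omega^*$ therefore have degree less than $D$. Fix $j$, and put $\Omega^{-1}=Z^j$ and $b=\|Z^j-\Omega^*\|$. Note that $\|\Omega^*_{\bar I^0}\|\le b$.

We first bound the matrices $\Delta^k$ given by Lemma 8. Let $X^k$ be the exact minimizer on $I^k$. By (2) and (3),
$$\nu\|X^k-\Omega^*\|^2\le2\delta(I^k)\le\Lambda b^2.$$
Strong convexity on $\mathbb S^p(I^k)$ gives $\|\Omega^k-X^k\|\le\|\Delta^k\|/\nu$. Put $N=\max_{-1\le k\le T}\|\Omega^k-\Omega^*\|$. Lemma 8 gives $\|\Delta^k\|\le4N/\sigma$, so $N\le\sqrt{\bar\kappa}\,b+4N/T^2$. Thus $N\le2\sqrt{\bar\kappa}\,b$, and
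$$
\|\Delta^k\|\le\eta:=8\nu\sqrt{\bar\kappa}\,b/T^2 .
$$

Put $f_k=F(\Omega^k)-F^*$, $g_k=\|V^k_{J^k}\|$ and $b_k=\|\Omega^*_{J^k}\|$. The sets $J^k$ are disjoint subsets of $\bar I^0$, so $\sum_kb_k^2\le b^2$. Inequality (2) at $\Omega^*$, followed by Lemma 9, gives
$$
f_k\le-\langle V^k,\Omega^*\rangle+\frac{\eta^2}{2\nu}\le g_k\Big(b_k+\frac b{\sqrt T}\Big)+\frac{\eta^2}{2\nu}. \tag{17}
$$
On $J^k$ we have $\Omega^k=0$ and $h(\Omega^k)=V^k+\lambda\operatorname{sign}(V^k)$. Hence $F(\Omega^k-V^k_{J^k}/\Lambda)\le F(\Omega^k)-g_k^2/(2\Lambda)$. Also, (2) gives $F(\Omega^{k+1})\le v(I^{k+1})+\eta^2/(2\nu)$. Therefore
$$
f_{k+1}\le f_k-\frac{g_k^2}{2\Lambda}+\frac{\eta^2}{2\nu}. \tag{18}
$$
For $t\in[0,1]$, add $t$ times (17) to (18) and maximize over $g_k$. This yields
$$
f_{k+1}\le(1-t)f_k+t^2\Lambda\,(b_k^2+b^2/T)+\eta^2/\nu .
$$
Take $t=2/(k+2)$, multiply by $(k+1)(k+2)$, and sum over $k<T$:
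$$
T(T+1)f_T\le8\Lambda b^2+\frac{T(T+1)(T+2)}3\cdot\frac{\eta^2}\nu .
$$
Since $T\ge16$,
$$
\|\Omega^T-\Omega^*\|^2\le\frac{2f_T}\nu\le\frac{16\bar\kappa b^2}{T^2}+\frac{64\bar\kappa b^2}{T^3}\le\frac{20\bar\kappa b^2}{T^2}.
$$
Lemma 9 now gives $\|Z^{j+1}-\Omega^*\|^2\le80\bar\kappa b^2/T^2$. ∎

**Remark 11.** Unlike Theorem 12 of Li et al. (2021), this rate is measured on the original problem, is explicit, and does not depend on the initial distance. It does require the degree bound and (15), and the algorithm uses $d,\nu,\Lambda$. In the model of Proposition 7, (12) verifies (15) with $\nu=\ell_-/2$, $\Lambda=2\ell_+$ and $T=\lceil36\sqrt\chi\rceil$, after enlarging $C_2$.

## 5 Some further discussions: sharpness of the rates

In this section, Algorithm 1 uses exact solves and $\xi=0$. We show that the extremal sequences in the proof of Theorem 5 can be approached by D-trace problems.

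**Proposition 12.** *Let $P_j,\gamma_j>0$, for $0\le j<N$, be numbers satisfying $P_j-\gamma_j^2>P_{j+1}$, where $P_N=0$. Put $a_j=P_j/\gamma_j$. There is a sequence of instances $(\widehat\Sigma,\lambda,I^0)$ with $p=2N+2$ along which, for all $j<N$,*
$$
\delta_j\to P_j-\gamma_j^2/2,\qquad \|R(\Omega^j)\|\to\gamma_j/\sqrt2,
$$
*and*
$$
Lr_0^2\to\sum_ja_j^2,\qquad M\to2+\sum_j\gamma_j^{-2},\qquad \limsup\kappa\le\max_j\frac{\sum_{i\ge j}a_i^2}{2P_j-\gamma_j^2}.
$$

*Proof.* *Step 1: a nonnegative quadratic program.* For $x=(y,u,t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ and small $\eta>0$, let
$$
\varphi(x)=t+\eta\sum_ju_j+\frac12\sum_jw_j^2,\qquad w_j=a_j-t/\gamma_j-y_j+u_j .
$$
Its partial derivatives in $y_j$, $u_j$ and $t$ are $-w_j$, $\eta+w_j$ and $1-\sum_jw_j/\gamma_j$. Its unique minimizer over $x\ge0$ is $x^*=(a,0,0)$, with value zero.

Fix $k<N$ and impose $y_j=0$ for $j\ge k$. Define a point $x^k$ by
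$$
\bar w=\gamma_k\Big(1+\eta\sum_{j>k}\gamma_j^{-1}\Big),\qquad t=P_k-\gamma_k\bar w,
$$
$$
y_j=\frac{P_j-t}{\gamma_j}\quad(j<k),\qquad u_j=\frac{t-P_j}{\gamma_j}-\eta\quad(j>k),
$$
with all other coordinates zero. For small $\eta$, the displayed coordinates are positive. At this point $w_j=0$ for $j<k$, $w_k=\bar w$, and $w_j=-\eta$ for $j>k$. The KKT conditions of the restricted program hold, so $x^k$ solves it.

The derivative in $y_k$ at $x^k$ is $-\bar w<0$, while the derivative in $y_j$ is $\eta>0$ for $j>k$. As $\eta\to0$, we have $\bar w\to\gamma_k$ and $\varphi(x^k)\to P_k-\gamma_k^2/2$.

*Step 2: an exact penalty.* Write $\varphi(x)=\frac12x^TQx+q^Tx+\varphi(0)$. The matrix $Q$ is positive semidefinite with positive diagonal. Its $y$-block is the identity, and its largest eigenvalue is $2+\sum_j\gamma_j^{-2}$.

Choose $\lambda>\max_{i,j}|Q_{ij}|/Q_{ii}$ so large that $4\lambda$ exceeds $\eta+\max_j\gamma_j$ and all partial derivatives of $\varphi$ at $x^0,\dots,x^{N-1},x^*$. Put
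$$\widetilde\varphi(x)=\varphi(x)+2\lambda(\|x\|_1-\mathbf 1^Tx).$$
Then $x^k$ minimizes $\widetilde\varphi$ subject only to $y_j=0$ for $j\ge k$, and $x^*$ is its unique unconstrained minimizer. Moreover, $w_j^2/2\ge\gamma_jw_j-\gamma_j^2/2$ gives
$$
\widetilde\varphi(x)\ge P_j-\gamma_j^2/2\qquad\text{whenever }y_j=0. \tag{19}
$$

*Step 3: embedding in (1).* Put $c=q-2\lambda\mathbf 1$ and, for small $s>0$, let
$$
\widehat\Sigma=\begin{pmatrix}s^2&s^2c^T\\ s^2c&Q+sI\end{pmatrix}\succ0,\qquad \Omega=\begin{pmatrix}\omega&x^T\\x&W\end{pmatrix}.
$$
Let $I^0$ consist of the diagonal and the positions of $u$ and $t$. Minimization in $\omega$ gives $\omega=s^{-2}-c^Tx$. Up to an additive constant, the remaining convex objective is
$$
\begin{aligned}
&\tfrac12x^T(Q+sI)x+c^Tx+2\lambda\|x\|_1+\tfrac12\operatorname{tr}\big(W(Q+sI)W\big)-\operatorname{tr}W+\lambda\theta(W)\\
&\qquad+s^2\big(\tfrac12\|x\|^2+c^TWx-\tfrac12(c^Tx)^2\big).
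\end{aligned}
$$
As $s\to0$, it converges to $\widetilde\varphi(x)-\varphi(0)+F_Q(W)$, where $F_Q$ is the D-trace objective with covariance $Q$. By the choice of $\lambda$, the off-diagonal KKT inequalities for $F_Q$ are strict at $W=\operatorname{diag}(1/Q_{ii})$. This is therefore its unique minimizer.

The limit objective has a unique minimizer, and hence bounded level sets. Convergence is uniform on compact sets. By convexity, on each of the finitely many index sets, the minimal values converge and the minimizers stay bounded and cluster at minimizers of the limit. The gradient of the quadratic part is the same at all of the latter.

Consider the index set formed by $I^0$ and $y_0,\dots,y_{k-1}$. At the minimizer on this set, the entry of $h$ in position $x_i$ tends to $\frac12\partial_i\varphi(x^k)-\lambda$. The off-diagonal entries of $h$ in the $W$-block tend to values in $(-\lambda,\lambda)$. For small $s$, round $k$ therefore adds exactly the two positions of $y_k$, and the residual norm tends to $\bar w/\sqrt2$.

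Likewise, for small $s$ the solution has diagonal $W$, and its $y$-part tends to $a$. Hence $S$ consists of the positions of $y$, we have $L=(1+s+s^2)/2$, and
$$Lr(I)^2\to\sum_{i:\ y_i\text{ is not in }I}a_i^2\qquad(I\supseteq I^0).$$
If $y_j$ is the first coordinate missing from $I$, then (19) gives $\liminf\delta(I)\ge P_j-\gamma_j^2/2$. This bounds $\kappa$. Let first $s$ and then $\eta$ tend to zero. ∎

**Theorem 13.** *Let $k\ge1$ and $\iota\in(0,1)$.*

*(a) Some instance of (1) satisfies $\delta_k\ge(1-\iota)Lr_0^2/(2\tau_k^2)>0$.*

*(b) For every $\kappa_0>1$, some instance with $\kappa\le\kappa_0$ satisfies $\delta_k\ge(1-\iota)\rho(\kappa_0)^k\delta_0>0$.*

*(c) For some instance and some $\epsilon>0$ with $B\le1600(k+1)^3$, the stopping test fails in rounds $0,\dots,k$.*

*Proof.* We apply Proposition 12 with $N=k+1$. In (a) and (b), the sequences below satisfy $P_j-\gamma_j^2\ge P_{j+1}$. Multiplying all $\gamma_j$ by a factor slightly below one makes these inequalities strict and changes all the limits arbitrarily little.

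(a) Let $P_0=1$. For $j<k$, put $\gamma_j^2=P_j/(2\beta_j)$ and $P_{j+1}=P_j-\gamma_j^2$. Put $\gamma_k^2=P_k/\tau_k$. Then $\beta_j^2P_{j+1}=\beta_{j-1}^2P_j+a_j^2/4$ for $j<k$, and $a_k^2=\tau_kP_k$. Hence
$$
\tau_k^2\big(P_k-\gamma_k^2/2\big)=2\beta_{k-1}^2P_k+\tfrac12a_k^2=\tfrac12\sum_{j\le k}a_j^2 .
$$

(b) With $\rho=\rho(\kappa_0)$, put $P_j=\rho^j$ and $\gamma_j^2=(1-\rho)\rho^j$ for $j\le k$. Then $2P_j-\gamma_j^2=(1+\rho)\rho^j$, and
$$\sum_{i=j}^ka_i^2<\frac{\rho^j}{(1-\rho)^2}=\kappa_0(2P_j-\gamma_j^2).$$

(c) Put $\gamma_j^2=N$, $P_j=2N(N-j)$ and $\epsilon=\sqrt N/2$. The residual norms tend to $\sqrt{N/2}>\epsilon$. Also $M\to3$ and $\sum_ja_j^2\le4N^4$, so $\limsup B\le1536N^3$. ∎

Thus the constant in Theorem 5(a), the factor $\rho$ in Theorem 5(b), and the order $\epsilon^{-2/3}$ in Theorem 5(c) cannot be improved.

The same holds when $p$ is arbitrarily larger than the rank of $\widehat\Sigma$. Append a diagonal block $s'\mathbf 1\mathbf 1^T$ of any size, with $s'>0$ small. Since $\lambda>1$, the new block of every restricted minimizer is $I/s'$, no new violation appears, and the quantities above are unchanged.

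The factor $\sqrt{\bar\kappa}$ in Theorem 10 is also necessary in any bound that is uniform in $d$. Let $\bar\kappa>1$, $q=(\sqrt{\bar\kappa}-1)/(\sqrt{\bar\kappa}+1)$ and $\widehat\Sigma^{-1}=(q^{|i-j|})_{ij}$. Then $\widehat\Sigma$ is tridiagonal with condition number at most $\bar\kappa$.

A method that starts from the diagonal and adds only KKT violations has bandwidth at most $k$ after $k$ checks. As $\lambda\to0$, the solution tends to $\widehat\Sigma^{-1}$. The norm of the part of this matrix outside the band, divided by $\|\widehat\Sigma^{-1}-I_p\|$, tends to $q^k$ as $p\to\infty$. For large $p$ and small $\lambda$, the error after $k$ checks is therefore at least $\frac12q^k\|I_p-\Omega^*\|$.

## 6 Conclusions

We have replaced the finite termination theorem for the sieving loop of MARS by accelerated rates, and shown that the sublinear constant and the linear factor are exact on D-trace problems. Under a sparse eigenvalue condition, a degree cap also gives small reduced problems and an explicit global rate in ALM iterations.

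The proof of Theorem 5 uses only that the objective is a convex quadratic plus an $\ell_1$ penalty, so it applies equally to the Lasso. Our bounds count sieving rounds and ALM iterations. They do not count the semismooth Newton steps inside an ALM iteration, and we do not claim that the degree $O(d\bar\kappa)$ in Theorem 10 is optimal.
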